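# Learning from Fewer Label Proportions than Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), a classifier is trained on bags of instances for which only the class counts are known. Zhang, Wang and Scott reduce LLP with $C$ classes to learning with label noise, which requires $C$ linearly independent label proportions. We determine how far this requirement can be relaxed. Suppose the bags have size $k$ and their proportions span only $m<C$ dimensions, and put $r=2\lceil C/m\rceil-1$. We prove that every learner needs $\Omega(d/\epsilon^4+k^{r-2}/\epsilon^{2r})$ bags to reach excess risk $\epsilon$ over $2^d$ classifiers, and we give proportions and an algorithm that attain this bound. In particular, a single label proportion can suffice for any number of classes. For an arbitrary matrix of proportions, we show that learning is possible exactly when the columns have distinct subset sums, and we identify the exponent of $k$ in the sample complexity. For generic proportions this exponent is within one of the optimum.

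## 1 Introduction

Learning from label proportions (LLP) is a form of weak supervision in which instances arrive in bags, and the learner is told how many members of each bag belong to each class. The aim is to classify new instances one at a time. Such data occur when individual labels are confidential or costly, as in election studies and online advertising.

Zhang, Wang and Scott [1], extending the binary method of [2], gave an approach to multiclass LLP with performance guarantees. They split the bags into groups of $C$, treat the index of a bag within its group as a noisy label, and minimize a corrected loss. Their Assumptions 13 and 14 require the $C$ proportions in each group to be linearly independent. Full rank of the proportion matrix is also the working assumption of methods based on linear unmixing [3, 4, 5].

A reduction to label noise uses only the marginal distribution of each instance. Once the class counts are known, however, the instances of a bag are dependent, and this dependence is informative. Brahmbhatt et al. [6] exploit it to learn noiseless binary halfspaces over Gaussian features from one unbalanced proportion. Oliveira and Saporito [5] prove minimax rates under full rank, and remark that a nonlinear estimator could use information missing from the bag means. To our knowledge, no earlier work determines what can be learned without full rank and without assumptions on the features.

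This paper answers that question. Full rank is not necessary, and the cost of giving it up is polynomial in the bag size $k$. With $O(k)$ bags, no method can succeed with fewer than $C$ proportions as $k\to\infty$, so in that regime the rank requirement of [1] is optimal. With $\omega(k)$ bags, $\lceil C/2\rceil$ proportions suffice. With $\omega(k^3)$ bags, $\lceil C/3\rceil$ suffice, and so on down to one. Each of these thresholds is sharp.

**Additional related work:** Sharp rates are known for bags of i.i.d. examples (see [7] and its references), where random fluctuations of the proportions supply the variation that we exclude. Ma et al. [8] train classifiers by matching higher moments of the label counts, and leave consistency of the classifier open.

A bag with known counts is a *permutation mixture* in the sense of Han and Niles-Weed [9]. We use their expansion in elementary symmetric polynomials. That matching moments makes two sums of Bernoulli variables close in total variation is known [10]. We need a $\chi^2$ bound with the correct power of $k$.

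Our rates resemble those for finite mixtures, where $2C-1$ moments are needed [11, 12, 13] and the dimension contributes a separate fourth-root term [14]. Our two-stage algorithm follows the plan of [14]. Recovery from a single family of power sums is studied in [15]. Here several weightings of the same components are observed, and each component must be matched to its label.

**Contributions and Outline:** Section 2 states the model and explains why label noise methods need full rank. Section 3 introduces the *order* of a matrix of proportions, finds its best and worst values at each rank, and bounds its generic value. Section 4 gives the lower bounds. Section 5 presents an algorithm and the resulting minimax rates. Proofs are in the appendix.

## 2 Bags with Known Counts and the Reduction to Label Noise

Let $P_1,\dots,P_C$ be unknown class-conditional distributions on a space $\mathcal X$. A bag of size $k$ with proportion $\gamma$ consists of $k\gamma_c$ independent draws from $P_c$ for each $c$, listed in uniformly random order. Different bags are independent. This is the model of [1, Section 5.1] conditioned on the observed proportions, and it is also used in [5, 6].

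The risk of a classifier $h$ is $\mathcal R(h)=1-\sum_c\sigma_cP_c(h=c)$. We take the prior $\sigma$ to be uniform. The upper bounds hold for any known $\sigma$.

**Definition 1.** A **design** is a matrix $\Gamma$ with $C$ columns whose rows are rational probability vectors. Given $k$ with $k\Gamma$ integral, the learner receives $N$ bags of size $k$ for each row. For an integer $d\ge1$, the **minimax excess risk** is
$$\mathcal M(\Gamma)=\sup_{\mathcal X,\ |\mathcal H|\le 2^d}\ \inf_{\hat h}\ \sup_{P_1,\dots,P_C}\Big(\mathbb E\,\mathcal R(\hat h)-\min_{h\in\mathcal H}\mathcal R(h)\Big),$$
where $\mathcal H$ is a set of classifiers and $\hat h$ ranges over learners with values in $\mathcal H$.

Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend on $\Gamma$ but not on $k,N,d$. Powers and polynomials act on vectors entrywise.

The following example is used throughout. Suppose $\Gamma a=0$ and $\|a\|_\infty=1$. Then $0$ is a convex combination of the entries of $a$, so $\max a-\min a\ge1$. For $0<\eta\le1$ define
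$$P_c^{\pm}(x)=\tfrac12(1\pm\eta a_cx),\qquad x\in\{-1,1\}.\tag{1}$$
Under $P^\pm$, a classifier $h$ has accuracy $\frac1C\pm\frac{\eta}{2C}(a_{h(1)}-a_{h(-1)})$. Its excess risks over the two Bayes risks therefore satisfy
$$\mathcal E^+(h)+\mathcal E^-(h)=\frac\eta C(\max a-\min a)\ge\frac\eta C.\tag{2}$$

Under both signs, every instance of every bag is marginally uniform. A sum of per-instance losses, such as any of the LLPFC objectives of [1], thus has the same expectation under $P^+$ and $P^-$. By (2) with $\eta=1$, a minimizer of that expectation has excess risk at least $1/(2C)$ under one of them. No choice of loss correction, grouping or weights removes the need for full rank.

## 3 The Order of a Design

This section isolates the algebraic quantity that controls learning. For $A\subset\mathcal X$ let $p(A)=(P_c(A))_{c=1}^C$, and let $S_A$ count the instances of a bag that fall in $A$. The means of $S_A$ over the rows reveal $\Gamma p(A)$. Its first $r$ cumulants reveal $\Gamma p(A)^j$ for all $j\le r$.

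**Definition 2.** The **order** $r(\Gamma)$ is the least $r$ for which $p\mapsto(\Gamma p,\Gamma p^2,\dots,\Gamma p^r)$ is injective on $\mathbb R^C$, and is $\infty$ if there is no such $r$. The design is **$(r,L)$-stable** if
$$\|p-q\|_\infty^L\lesssim\max_{1\le j\le r}\|\Gamma(p^j-q^j)\|_\infty\qquad\text{for all }p,q\in[0,1]^C.$$

Order one means rank $C$. Equality of the first $r$ moments is preserved when one affine map is applied to all entries of $p$ and $q$. Hence $(r,L)$-stability implies $r(\Gamma)\le r$.

**Definition 3.** A **block design** partitions the classes into $m$ nonempty blocks. Row $t$ is supported on block $t$, with entries there proportional to $1,2,4,\dots$.

**Theorem 4.** *Let $\Gamma$ be a design of rank $m$.*

*(a) There is a vector $a$ with $\|a\|_\infty=1$ and $\Gamma a^j=0$ for all odd $j<2\lceil C/m\rceil-1$. Consequently $r(\Gamma)\ge2\lceil C/m\rceil-1$.*

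*(b) The order is finite if and only if the $2^C$ subset sums of the columns of $\Gamma$ are distinct. In that case $\Gamma$ is $(R,R)$-stable with $R=2(C-m)+1$.*

*(c) A block design whose largest block has size $s$ has order $2s-1$ and is $(2s-1,2s-1)$-stable.*

Every finite order thus satisfies
$$2\lceil C/m\rceil-1\ \le\ r(\Gamma)\ \le\ 2(C-m)+1.$$
Nearly equal blocks attain the left side. One large block together with $m-1$ singletons attains the right side. The zeros in a block design are inessential, because order and stability depend only on $\ker\Gamma$. Averaging each row with the mean row preserves the kernel and puts every class in every bag.

The next result shows that typical proportions have nearly the best order.

**Theorem 5.** *Let $m<C$. Outside a proper algebraic subset of the $m\times C$ matrices with unit row sums, $r(\Gamma)\le\lceil(2C-1)/m\rceil$.*

This exceeds the lower bound of Theorem 4(a) by at most one. The two often coincide. For example, four generic proportions on ten classes have order exactly five.

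## 4 Lower Bounds

We now show that bags with matching moments are hard to distinguish, and increasingly so as they grow. Let $\mu$ be a probability measure on $\mathcal X$, and let $y:\mathcal X\to[-2,2]$ have mean zero under $\mu$. For small $u\in\mathbb R^k$, let $Q_u$ be the law of independent draws from $(1+u_1y)\mu,\dots,(1+u_ky)\mu$, listed in uniformly random order.

**Lemma 6.** *Let $r\ge2$, $\eta\le e^{-21}$ and $u,v\in[-\eta,\eta]^k$. Suppose $\sum_iu_i=\sum_iv_i=0$, and $\sum_iu_i^j=\sum_iv_i^j$ for all $j<r$. Then*
$$\chi^2(Q_v\,\|\,Q_u)\le K_r\,k^{2-r}\eta^{2r},$$
*where $K_r$ depends only on $r$.*

The case $r=2$, $u=0$ is due to [9]. In general the denominator $Q_u$ is itself a mixture, and we control it with a lower bound on permanents. Combining the lemma with Theorem 4(a) gives a bound that is uniform over proportions and bag sizes.

**Theorem 7.** *Consider $n$ bags of sizes $k_1,\dots,k_n$ whose proportions span a space of dimension at most $m<C$, and let $r=2\lceil C/m\rceil-1$. For every $d\ge1$ there is a class $\mathcal H$ with $|\mathcal H|\le2^d$ for which the following holds. Every learner, even one allowed to output classifiers outside $\mathcal H$, has expected excess risk at least*
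$$c_C\min\Big\{1,\ \Big(\frac dn\Big)^{1/4}+\Big(\sum_{b=1}^nk_b^{2-r}\Big)^{-1/(2r)}\Big\}$$
*on some distribution whose Bayes classifier is in $\mathcal H$. Here $c_C>0$ depends only on $C$.*

Since $r\ge3$, this bound increases with the bag sizes. By contrast, the generalization bound of [1, Theorem 11], which assumes invertible transition matrices, decreases with them.

For an individual design, the order takes the place of $2\lceil C/m\rceil-1$. Write
$$\rho_{r,L}=\min\Big\{1,\ \Big(\frac dN\Big)^{1/4}+\Big(\frac{k^{r-2}}N\Big)^{1/(2L)}\Big\}.$$

**Proposition 8.** *Let $\Gamma$ have rank less than $C$ and order $r$. If $r=\infty$, then $\mathcal M(\Gamma)\ge1/(2C)$. Otherwise $\mathcal M(\Gamma)\gtrsim\rho_{r,r}$.*

## 5 An Algorithm and the Minimax Rates

### 5.1 The Algorithm

To compare the classifiers in $\mathcal H$, it suffices to estimate $p(A)$ for every $A$ in $\mathcal A=\{h^{-1}(c):h\in\mathcal H,\ 1\le c\le C\}$. Inverting $r$ cumulants for each set would put $d$ in the slower term of the rate. Instead, we use second moments to select $C$ representative sets, which form an approximate barycentric spanner [16], and invert only for those.

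Let $\bar\gamma$ be the mean row of $\Gamma$. Define $\|v\|_{\bar\gamma}^2=\sum_c\bar\gamma_cv_c^2$ and $G(A,B)=\sum_c\bar\gamma_cP_c(A)P_c(B)$.

**Algorithm 1.** *Input:* the bags, the class $\mathcal H$, and an integer $r$.

1. Split the bags of each row into two halves.
2. In the first half, form disjoint pairs of bags from the same row, with counts $S$ and $S'$. For $A,B\in\mathcal A$, let $\hat G(A,B)$ be the average over all rows and pairs of
$$\frac{S_{A\cap B}}k-\frac{(S_A-S_A')(S_B-S_B')}{2k}.$$
3. Choose $A_1,\dots,A_C\in\mathcal A$ and vectors $\lambda(A)\in[-1,1]^C$ to minimize $\max_{A\in\mathcal A}\|p(A)-\sum_i\lambda_i(A)p(A_i)\|_{\bar\gamma}^2$, with each square expanded and $G$ replaced by $\hat G$.
4. From the second half, estimate $\Gamma p(A_i)^j$ for $j\le r$ through the cumulant estimator (8) in Appendix C. Let $\tilde p_i\in[0,1]^C$ fit these estimates best in the maximum norm.
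5. Set $\hat p(A)=\sum_i\lambda_i(A)\tilde p_i$. Return the $h\in\mathcal H$ maximizing $\sum_c\sigma_c\hat p_c(h^{-1}(c))$.

**Theorem 9.** *If $\Gamma$ is $(r,L)$-stable with $L\ge1$, then Algorithm 1 has expected excess risk $\lesssim\rho_{r,L}$ for all $P_1,\dots,P_C$, with a constant depending only on $\Gamma,r,L$.*

### 5.2 Minimax Rates

We can now state the main result.

**Theorem 10.** *Let $m<C$.*

*(a) Let $r=2\lceil C/m\rceil-1$. Every design of rank $m$ satisfies $\mathcal M(\Gamma)\gtrsim\rho_{r,r}$, and the block design with $m$ nearly equal blocks satisfies*
$$\mathcal M(\Gamma)\asymp\min\Big\{1,\ \Big(\frac dN\Big)^{1/4}+\Big(\frac{k^{r-2}}N\Big)^{1/(2r)}\Big\}.$$

*(b) Let $R=2(C-m)+1$. Every design of rank $m$ whose columns have distinct subset sums satisfies $\mathcal M(\Gamma)\lesssim\rho_{R,R}$, and some such design satisfies $\mathcal M(\Gamma)\asymp\rho_{R,R}$.*

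*(c) For every design of rank $m$ and finite order $r$, there is an $L$ with $\rho_{r,r}\lesssim\mathcal M(\Gamma)\lesssim\rho_{r,L}$. In particular, for fixed $d$, $\mathcal M(\Gamma)\to0$ if and only if $N/k^{r-2}\to\infty$.*

Parts (a) and (b) agree when $m=1$ or $m=C-1$, so at those ranks the rate is determined for every design. For fixed $k$ and $d$, losing one dimension already slows the rate to $N^{-1/6}$. Identical bags with counts $1,2,\dots,2^{C-1}$ give the rate $N^{-1/(4C-2)}$, although in the reduction of [1] their noisy labels are independent of the true labels.

**Corollary 11.** *Fix $d$ and $\beta>0$, and suppose there are $\Theta(k^\beta)$ bags of size $k\to\infty$. The least number of distinct label proportions for which the minimax excess risk can tend to zero is $\lceil C/s\rceil$, where $s=\lceil(\beta+1)/2\rceil$.*

For ten classes this gives the following values.

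| $\beta$ | $(0,1]$ | $(1,3]$ | $(3,5]$ | $(5,7]$ | $(7,17]$ | $(17,\infty)$ |
|---|---|---|---|---|---|---|
| Proportions needed | 10 | 5 | 4 | 3 | 2 | 1 |

## 6 Conclusions and Future Work

The rank condition behind the reduction of LLP to label noise is necessary when there are $O(k)$ bags. It can be relaxed when there are more, and we have determined the optimal trade-off.

Our results concern proportions that lie exactly in a proper subspace, as when bags are assembled to a few fixed compositions. With i.i.d. labels from an interior prior, the observed proportions eventually have full rank. We have not optimized the dependence on $C$ or the running time. Two questions remain open: the exact power of $\epsilon$ for a general design, and whether Proposition 8 extends, as Theorem 7 does, to learners with outputs outside $\mathcal H$.

## A Proofs of Results from Section 3

Given $p,q\in\mathbb R^C$ and a function $f$, write $\Delta f=f(p)-f(q)$.

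### A.1 Proof of Theorem 4

**Part (a).** Let $s=\lceil C/m\rceil$. The case $s=1$ is trivial. Otherwise let $\Gamma_0$ consist of $m$ rows that span the row space. The map
$$a\mapsto(\Gamma_0a,\Gamma_0a^3,\dots,\Gamma_0a^{2s-3})$$
is continuous and odd. It sends the unit sphere of $\mathbb R^C$ to a space of dimension $m(s-1)\le C-1$. By the Borsuk–Ulam theorem it has a zero $a$, which we rescale to have $\|a\|_\infty=1$. Then $\Gamma a^j=\Gamma(-a)^j$ for all $j\le2s-2$, so $r(\Gamma)\ge2s-1$.

**Part (b).** Two subset sums coincide exactly when $\ker\Gamma$ contains a nonzero $v\in\{-1,0,1\}^C$. In that case $v^j-(-v)^j\in\{0,2v\}$ for every $j$, so the order is infinite.

Suppose now that the subset sums are distinct, so that $\|\Gamma v\|_\infty\gtrsim1$ for every nonzero $v\in\{-1,0,1\}^C$. Let $\kappa=C-m$ and $R=2\kappa+1$. Fix $p\ne q$ in $[0,1]^C$ and put
$$\epsilon=\|p-q\|_\infty,\qquad\delta=\max_{j\le R}\|\Gamma(p^j-q^j)\|_\infty.$$
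Let $|f|$ denote the largest modulus of a coefficient of a complex polynomial $f$. Then
$$\|\Gamma\Delta f\|_\infty\lesssim\delta|f|\qquad\text{whenever }\deg f\le R.\tag{3}$$

*Step 1: an auxiliary polynomial.* The requirements $\Delta g\perp\ker\Gamma$ and $\Delta(xg)\perp\ker\Gamma$ are $2\kappa$ linear conditions on $g$. Some real polynomial $g$ with $\deg g\le2\kappa$ and $|g|=1$ satisfies them. Since $\Gamma$ is injective on $(\ker\Gamma)^\perp$, (3) gives
$$\|\Delta g\|_\infty+\|\Delta(xg)\|_\infty\lesssim\delta.\tag{4}$$

*Step 2: a contour.* Take a class $c$ with $|p_c-q_c|=\epsilon$. The entries of $p$ and $q$, together with the real parts of the roots of $g$, cut the interval between $p_c$ and $q_c$ into a bounded number of pieces. Let $\theta$ be the midpoint of the longest piece. It is at distance $\gtrsim\epsilon$ from all these numbers. Similarly, choose $T\in[2,3]$ at distance $\gtrsim1$ from $\operatorname{Re}\zeta$ and $|\operatorname{Im}\zeta|$ for every root $\zeta$ of $g$.

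Let $\partial$ be the positively oriented boundary of the rectangle $\theta\le\operatorname{Re}z\le T$, $|\operatorname{Im}z|\le T$. Every $z\in\partial$ has $|z|\le5$ and is at distance $\gtrsim\epsilon$ from every root. Write
$$g(z)=g_0\prod_\zeta\frac{z-\zeta}{\max(1,|\zeta|)}.$$
The normalization $|g|=1$ forces $|g_0|\ge2^{-2\kappa}$, and each factor has modulus $\gtrsim\epsilon$ on $\partial$. Hence $|g(z)|\gtrsim\epsilon^{2\kappa}$ on $\partial$.

For every class $c$, both $|z-p_c|$ and $|z-q_c|$ are $\gtrsim\epsilon+|\operatorname{Im}z|$ on the left side of $\partial$, and at least $1$ on the other sides. Therefore
$$\oint_\partial\frac{|dz|}{|z-p_c||z-q_c|}\lesssim\frac1\epsilon.\tag{5}$$

*Step 3: a sign vector.* Define $v_c=\mathbf 1\{p_c>\theta\}-\mathbf 1\{q_c>\theta\}$. This is a nonzero vector in $\{-1,0,1\}^C$, and Cauchy's formula gives
$$v_c=\frac1{2\pi i}\oint_\partial\Big(\frac1{z-p_c}-\frac1{z-q_c}\Big)dz.$$
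Let $f_z(x)=(g(z)-g(x))/(z-x)$. This is a polynomial in $x$ of degree less than $R$, with $|f_z|\lesssim1$ for $z\in\partial$. From $g(z)/(z-x)=f_z(x)+g(x)/(z-x)$ we obtain
$$\frac1{z-p_c}-\frac1{z-q_c}=\frac1{g(z)}\left[(\Delta f_z)_c+\frac{(z-p_c-q_c)(\Delta g)_c+(\Delta(xg))_c}{(z-p_c)(z-q_c)}\right].$$
Apply $\Gamma$ and integrate. Bounding the first term by (3) and the second by (4) and (5) gives
$$1\lesssim\|\Gamma v\|_\infty\lesssim\epsilon^{-2\kappa}(\delta+\delta/\epsilon).$$
Thus $\epsilon^R\lesssim\delta$, which is the claimed stability. In particular the order is finite.

**Part (c).** A block of size $s'\le s$ is a one-row design with distinct subset sums. By (b) it is $(2s'-1,2s'-1)$-stable. Since $\|p-q\|_\infty\le1$, the whole design is $(2s-1,2s-1)$-stable. Applying (a) to the largest block, and padding $a$ with zeros, shows that the order is at least $2s-1$. ∎

### A.2 Proof of Theorem 5

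For $m=1$, the subset sums are distinct off finitely many hyperplanes, and Theorem 4(b) applies. Let $m\ge2$ and $r=\lceil(2C-1)/m\rceil$. We count dimensions of semialgebraic sets [18], as in the study of generic frames [17]. The additional difficulty is that a pair $(p,q)$ may impose fewer than $r$ independent conditions on each row.

Let $\mathcal P$ be the $r$-dimensional space of real polynomials of degree at most $r$, modulo constants. For $p\ne q$, let $U$ and $W$ be the kernel and image of $\Delta:\mathcal P\to\mathbb R^C$, and put $w=\dim W=r-\dim U\ge1$. A matrix $\Gamma\in\mathbb R^{m\times C}$ fails to separate $p$ from $q$ exactly when $W\subset\ker\Gamma$. For fixed $W$ this condition has codimension $mw$.

We cover the possible spaces $W$ by finitely many semialgebraic families, each with constant $w$ and dimension less than $mw$. An affine change of variable preserves $W$ and moves one unequal pair $(p_c,q_c)$ to $(0,1)$. This saves two parameters in each count below.

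*Case 1: $U=0$.* Here $w=r$, and there are $2C-2<mr$ parameters.

When $U\ne0$ we use the polynomial form of Lüroth's theorem [19, Chapter 1]. It states that a field between $\mathbb R$ and $\mathbb R(x)$ containing a nonconstant polynomial equals $\mathbb R(\phi)$ for some polynomial $\phi$. The polynomials in this field are those in $\mathbb R[\phi]$. Apply this to the field generated by $U$, and let $\ell=\deg\phi$.

*Case 2: $U\ne0$ and $\ell=1$.* Then $x$ is a rational function of elements of $U$. If $f(x)=f(x')$ for all $f\in U$ and $x\ne x'$, the denominator of this expression must vanish at both points. So there are finitely many such pairs $(x,x')$.

Choose $w$ classes whose equations $f(p_c)=f(q_c)$ define $U$. Their pairs determine $U$, and then every other unequal pair has finitely many possible values. Equal pairs do not affect $W$. This leaves $2w-2<mw$ parameters.

*Case 3: $U\ne0$ and $\ell\ge2$.* Let $j=\lfloor r/\ell\rfloor\ge1$. Then $U$ has some codimension $t$ in the span of $\phi,\dots,\phi^j$, and $w=r-j+t$. We count the parameters as follows.

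- Up to scaling and constants, $\phi$ has $\ell-1$ parameters.
- Some $t$ pairs define $U$ within the span, using $2t$ parameters.
- Each of the other $C-t$ pairs lies on the curve $f(x)=f(x')$ for a nonzero $f\in U$, using one parameter.

After normalization the total is at most $C+\ell+t-3$. Since $(\ell-2)(j-1)\ge0$, we have $r\ge\ell j\ge\ell+2j-2$. Using $m\ge2$, $r\ge 2j$ and $mr\ge2C-1$,
$$mw=\frac{mr}2+m\Big(\frac r2-j\Big)+mt\ \ge\ C-\frac12+(\ell-2)+t\ >\ C+\ell+t-3.$$

There are finitely many choices of $w,\ell,t$ and of the distinguished sets of classes. So the matrices that fail to separate some pair form a semialgebraic set of dimension less than $mC$. This set is invariant under positive rescaling of the rows. Its part with unit row sums therefore has dimension less than $m(C-1)$, and so lies in a proper algebraic subset. ∎

## B Proofs of Results from Section 4

### B.1 Proof of Lemma 6

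Write $y_i=y(x_i)$, $\bar y=k^{-1}\sum_iy_i$ and $Z=\sqrt k\,\bar y$. Let $e_j$ be the $j$-th elementary symmetric polynomial. The density of $Q_u$ with respect to $\mu^{\otimes k}$ is
$$D_u=\frac1{k!}\operatorname{perm}\big[(1+u_iy_l)_{i,l}\big]=\sum_{j=0}^k\binom kj^{-1}e_j(u)\,e_j(y_1,\dots,y_k).$$

*The numerator.* By Newton's identities, $e_j(u)=e_j(v)$ for $j<r$. Let $F_u(z)=\prod_i(1+u_iz)$. On the circle $|z|=\tau/\eta$ with $\tau\le1/2$, the power series of the logarithm gives
$$|\log F_u|,\ |\log F_v|\le k\tau^2,\qquad|\log F_u-\log F_v|\le2k\tau^r.$$
Hence $|F_u-F_v|\le2k\tau^re^{k\tau^2}$. For $1\le j\le k$, Cauchy's estimate with $\tau=\frac12\sqrt{j/k}$ yields
$$|e_j(u)-e_j(v)|\le2k^{1-r/2}j^{r/2}(2e^{1/4}\eta)^j(k/j)^{j/2}.$$

Next, $|1+y_iz|\le\exp(y_i\operatorname{Re}z+2|z|^2)$. Cauchy's estimate on $|z|=\sqrt{j/k}$ gives
$$|e_j(y_1,\dots,y_k)|\le(k/j)^{j/2}e^{\sqrt j|Z|+2j}\le(k/j)^{j/2}e^{Z^2/64+18j}.$$
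Since $\binom kj\ge(k/j)^j$ and $2e^{19}\eta<1/2$,
$$|D_u-D_v|\le2k^{1-r/2}e^{Z^2/64}\sum_{j\ge r}j^{r/2}(2e^{19}\eta)^j\le K_r'\,k^{1-r/2}\eta^re^{Z^2/64}.\tag{6}$$

*The denominator.* We combine two classical facts, as in [20]. By Sinkhorn's theorem, a positive matrix $A$ can be written as $A_{il}=\alpha_i\beta_lS_{il}$ with $\alpha,\beta$ positive and $S$ doubly stochastic. By the Egorychev–Falikman theorem, $\operatorname{perm}S\ge k!/k^k$. For any positive doubly stochastic $B$,
$$\log\prod_i\alpha_i\beta_i=\sum_{i,l}B_{il}\log\frac{A_{il}}{S_{il}}\ge\sum_{i,l}B_{il}\log\frac{A_{il}}{B_{il}},$$
because $\sum B_{il}\log(B_{il}/S_{il})\ge0$.

Take $A_{il}=1+u_iy_l\ge1/2$ and $B_{il}=(1+u_i(y_l-\bar y))/k$. Since $\sum_iu_i=0$, the matrix $B$ is doubly stochastic and $\sum A_{il}=k^2$. Using $\log z\ge1-1/z$,
$$\log D_u\ge\sum_{i,l}B_{il}\log\frac{A_{il}}{kB_{il}}\ge-\frac1k\sum_{i,l}\frac{(kB_{il}-A_{il})^2}{A_{il}}=-\frac1k\sum_{i,l}\frac{u_i^2\bar y^2}{A_{il}}\ge-2\eta^2Z^2.\tag{7}$$

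*Conclusion.* With expectations taken under $\mu^{\otimes k}$, (6) and (7) give
$$\chi^2(Q_v\|Q_u)=\mathbb E\,\frac{(D_u-D_v)^2}{D_u}\le(K_r')^2k^{2-r}\eta^{2r}\,\mathbb Ee^{Z^2/16}.$$
Hoeffding's lemma gives $\mathbb Ee^{\lambda Z}\le e^{2\lambda^2}$. Averaging over $\lambda\sim\mathcal N(0,1/8)$ shows that $\mathbb Ee^{Z^2/16}\le\sqrt2$. ∎

### B.2 Proof of Theorem 7

In this proof, constants depend only on $C$. By Theorem 4(a), there is an $a$ with $\|a\|_\infty=1$ such that every bag's proportion is orthogonal to $a^j$ for all odd $j<r$. This includes $j=1$, since $r\ge3$. It suffices to prove the bound for each of the two terms separately.

*The second term.* Use the distributions (1), and let $\mathcal H$ consist of a Bayes classifier for each sign. Take $\mu$ uniform and $y(x)=x$. Bag $b$ has law $Q_u$ or $Q_{-u}$, where $u$ lists each $\eta a_c$ as often as class $c$ occurs in the bag.

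By Lemma 6 and $\mathrm{KL}\le\chi^2$, the KL divergence between the two laws of the data is at most $K_r\eta^{2r}\sum_bk_b^{2-r}$. Choose $\eta$ to be a small constant times $\min\{1,(\sum_bk_b^{2-r})^{-1/(2r)}\}$, so that the divergence is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. By (2), the two expected excess risks sum to at least $\eta/(2C)$.

*The first term.* Let $\mu$ be uniform on $\{1,\dots,d\}\times\{-1,1\}$. For $\theta\in\{-1,1\}^d$, set $y_\theta(i,x)=\theta_ix$ and $P_c^\theta=(1+\eta a_cy_\theta)\mu$. Let $\mathcal H$ contain one Bayes classifier for each $\theta$. The excess risk of any $h$ under $\theta$ is
$$\frac\eta{2Cd}\sum_{i=1}^d\big[\max a-\min a-\theta_i(a_{h(i,1)}-a_{h(i,-1)})\big]\ \ge\ \frac\eta{2Cd}\,\#\{i:\hat\theta_i\ne\theta_i\},$$
where $\hat\theta_i$ is the sign of $a_{h(i,1)}-a_{h(i,-1)}$, with ties broken arbitrarily.

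Let $\theta$ be uniform. Lemma 6 with $r=2$ and $u=0$ bounds the divergence of each bag from a product of copies of $\mu$. Hence $I(\theta;\text{data})\le K_2n\eta^4$. Take $\eta$ to be a small constant times $\min\{1,(d/n)^{1/4}\}$, so that this is at most $d/10$.

The $\theta_i$ are independent, so $\sum_iI(\theta_i;\text{data})\le d/10$. By Fano's inequality and concavity, the average probability that $\hat\theta_i\ne\theta_i$ has binary entropy at least $\log2-1/10$. That probability is therefore at least $1/4$, and the average excess risk is at least $\eta/(8C)$. ∎

### B.3 Proof of Proposition 8

If $r=\infty$, use (1) with $\eta=1$ and a nonzero $a\in\ker\Gamma\cap\{-1,0,1\}^C$, and let $\mathcal H$ contain a Bayes classifier for each sign. Every bag has equally many instances with $a_c=1$ and with $a_c=-1$. The two laws of the data thus coincide, and (2) gives the claim.

Let $r<\infty$. Then $r\ge3$ and $\Gamma$ has no zero column, by Theorem 4. The term $(d/N)^{1/4}$ follows from Theorem 7. For the other term, take $a\ne b$ in $[-1,1]^C$ with $\Gamma a^j=\Gamma b^j$ for all $j<r$.

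*A separating direction.* Let $a'$ and $b'$ be the projections of $a$ and $b$ orthogonal to the all-ones vector $\mathbf 1$. We claim that neither is a nonnegative multiple of the other. Suppose, say, that $b=\alpha\mathbf 1+\beta a$ with $\beta\ge0$. Then $b-a=\lambda(a+b)+\lambda'\mathbf 1$ for some scalars $\lambda,\lambda'$, and so
$$(b-a)^2=\lambda(b^2-a^2)+\lambda'(b-a)\in\ker\Gamma.$$
This is impossible, because $(b-a)^2$ is nonnegative and nonzero while $\Gamma$ is nonnegative with no zero column. It follows that $\psi=a'/\|a'\|_2-b'/\|b'\|_2$ satisfies $\psi\cdot\mathbf 1=0$ and $\psi\cdot a>0>\psi\cdot b$.

*Two classifiers.* Let $\mathcal X=\{-1,1\}\times[0,1]$. Under $P_c^a$, the first coordinate has mean $\eta a_c$ and the second is independent and uniform. Define $P_c^b$ in the same way.

Let $h_0$ be constant, so its accuracy is $1/C$. Let $h_1$ use the second coordinate to draw a label with probabilities proportional to the positive part of $\psi$ when $x=1$, and to the negative part when $x=-1$. Its accuracy under $P^a$ is
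$$\frac1C+\frac{\eta\,\psi\cdot a}{C\|\psi\|_1},$$
and likewise under $P^b$. So the better member of $\mathcal H=\{h_0,h_1\}$ differs between $P^a$ and $P^b$, with a gap $\gtrsim\eta$ in each case.

*Indistinguishability.* For row $t$, let $\nu=(\Gamma a)_t=(\Gamma b)_t$. Let $\mu$ be the distribution of the same form whose first coordinate has mean $\eta\nu$, and let $y=x/(1+\eta\nu x)$. For $\eta\le1/2$, $y$ has mean zero under $\mu$, $|y|\le2$, and
$$P_c^a=(1+\eta(a_c-\nu)y)\mu,\qquad P_c^b=(1+\eta(b_c-\nu)y)\mu.$$
Over a bag, the two lists of coefficients sum to zero and have equal power sums of all orders below $r$. Lemma 6, with $2\eta$ in place of $\eta$, bounds the total KL divergence by $O(Nk^{2-r}\eta^{2r})$.

Take $\eta$ to be a small constant times $\min\{1,(k^{r-2}/N)^{1/(2r)}\}$. The total variation distance is then at most $1/2$, so under one of the two distributions the learner returns the worse classifier with probability at least $1/4$. ∎

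## C Proofs of Results from Section 5

### C.1 Proof of Theorem 9

We may assume $N\ge\max(d,4r)$, since otherwise $\rho_{r,L}\gtrsim1$. Stability rules out zero columns, so $\bar\gamma$ is positive and $\|\cdot\|_\infty\lesssim\|\cdot\|_{\bar\gamma}$.

*Steps 2 and 3.* In row $t$,
$$\operatorname{Cov}(S_A,S_B)=k\sum_c\Gamma_{tc}\big(P_c(A\cap B)-P_c(A)P_c(B)\big),$$
so $\hat G$ is unbiased. By Hoeffding's lemma, $(S_A-S_A')/\sqrt k$ is sub-Gaussian with an absolute constant. The terms averaged in Step 2 are therefore sub-exponential with an absolute constant. Let $E=\max_{A,B}|\hat G(A,B)-G(A,B)|$. Bernstein's inequality and a union bound over at most $C^24^d$ pairs give $\mathbb EE\lesssim\sqrt{d/N}$.

Each estimated square in Step 3 differs from its true value by at most $(C+1)^2E$. Moreover, some choice makes every true square zero. Indeed, among the vectors $p(A)$, pick a basis of their span with maximal volume. By Cramer's rule, every $p(A)$ has coefficients in $[-1,1]$ in this basis. The choice made by the algorithm thus satisfies
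$$\max_A\Big\|p(A)-\sum_i\lambda_i(A)p(A_i)\Big\|_{\bar\gamma}^2\le2(C+1)^2E.$$
By Jensen's inequality, the largest residual has expected maximum norm $\lesssim(d/N)^{1/4}$.

*Step 4.* Condition on the first half of the data, and fix a set $A_i$ and a row $t$. The $j$-th cumulant of $S=S_{A_i}$ is
$$\kappa_j(S)=k\sum_c\Gamma_{tc}\,b_j(P_c(A_i)),$$
where $b_j(x)$ is the $j$-th cumulant of a Bernoulli$(x)$ variable. The recursion $b_1=x$, $b_{j+1}=x(1-x)b_j'$ shows that $b_j$ has degree exactly $j$ and no constant term. A fixed triangular linear map therefore converts $(\kappa_j(S)/k)_{j\le r}$ into $((\Gamma p(A_i)^j)_t)_{j\le r}$.

We estimate the cumulants by Good's formula [21]. For independent copies $S_1,\dots,S_j$ of $S$ and a primitive $j$-th root of unity $\xi$, put
$$V=\sum_{l=1}^j\xi^lS_l,\qquad\hat\kappa_j=\frac1j\operatorname{Re}V^j.\tag{8}$$
Since $\log\mathbb Ee^{zV}=j\kappa_j(S)z^j/j!+O(z^{j+1})$, we have $\mathbb E\hat\kappa_j=\kappa_j(S)$.

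For $j=1$ the variance is at most $k$. For $j\ge2$ we have $V=\sum_l\xi^l(S_l-\mathbb ES)$, so Hoeffding's inequality gives $\mathbb E|V|^{2j}\lesssim k^j$. Averaging (8) over disjoint groups of $j$ bags thus estimates every $(\Gamma p(A_i)^j)_t$, $j\le r$, with root mean square error $\lesssim\sqrt{k^{r-2}/N}$.

The moments of the best fit $\tilde p_i$ differ from those of $p(A_i)$ by at most twice the largest estimation error. The number of estimates is bounded in terms of $\Gamma$ and $r$. Stability and Jensen's inequality now give
$$\mathbb E\max_i\|\tilde p_i-p(A_i)\|_\infty\lesssim(k^{r-2}/N)^{1/(2L)}.$$

*Step 5.* Since $|\lambda_i(A)|\le1$, the two bounds combine to give
$$\mathbb E\max_A\|\hat p(A)-p(A)\|_\infty\lesssim(d/N)^{1/4}+(k^{r-2}/N)^{1/(2L)}.$$
The excess risk is at most $2\max_A\|\hat p(A)-p(A)\|_\infty$, and it is also at most one. ∎

### C.2 Proofs of Theorem 10 and Corollary 11

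In (a), the lower bound is Theorem 7. The upper bound follows from Theorems 4(c) and 9, since the largest block has size $\lceil C/m\rceil$.

In (b), the upper bound follows from Theorems 4(b) and 9. The block design with $m-1$ singletons and one block of size $C-m+1$ has order $R$, so Proposition 8 gives the matching lower bound.

In (c), the lower bound is Proposition 8. For the upper bound we use the Łojasiewicz inequality [18, Corollary 2.6.7]. It states that if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^L\le K|f|$ for some $K$ and some positive integer $L$. Take $g=\|p-q\|_\infty$ and $f=\max_{j\le r}\|\Gamma(p^j-q^j)\|_\infty$. This shows that $\Gamma$ is $(r,L)$-stable, and Theorem 9 applies.

For the corollary, note that $2s-3<\beta\le2s-1$. Suppose there are $m<\lceil C/s\rceil$ distinct proportions. Then $m<C$ and $\lceil C/m\rceil\ge s+1$, so the exponent in Theorem 7 satisfies $r-2\ge2s-1\ge\beta$. The excess risk is bounded away from zero, even if the proportions vary with $k$.

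Now let $m=\lceil C/s\rceil$, and use the block design with nearly equal blocks, with $k$ ranging over the sizes for which $k\Gamma$ is integral. If $m=C$, the bags are pure and the problem is supervised. Otherwise $r-2\le2s-3<\beta$, and the excess risk tends to zero by Theorem 10(a). ∎
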